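# Exact pseudogap and slow relaxation in the mean-field dynamics of the Hopfield model with auto-interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-step analysis of the Hopfield model with auto-interactions shows that errors in a pattern can induce further errors. We follow this cascade to infinite time, for zero-temperature parallel dynamics with the number of neurons sent to infinity first. For Hebbian or stronger auto-interaction, at every load $\alpha$ and every nonnegative initial overlap, we prove that the network freezes in a marginally stable state: the fraction of neurons with stability below $\lambda$ is asymptotic to $\lambda^2/(4\alpha)$ as $\lambda\to0$. The number of flips per neuron remaining after $t$ steps is bounded below by a power of $t$, so relaxation is never exponential. For weaker positive auto-interaction, the same conclusions hold whenever the flip rate tends to zero.

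## 1. Introduction

A Hopfield network stores binary patterns in symmetric Hebbian couplings and recalls them by a threshold dynamics [1]. With $N$ neurons and $P=\alpha N$ random patterns, equilibrium theory predicts approximate recall up to $\alpha\approx0.14$ [2]. The Hebbian rule also produces diagonal couplings, or auto-interactions, which are usually discarded. Folli, Leonetti and Ruocco [3] observed that, if they are kept, the patterns become fixed points again for $P\gg N$. Rocchi, Saad and Tantari [4] tested these fixed points with one step of parallel dynamics. They found that errors are not repaired and can generate new ones. One step does not reveal whether this cascade dies out geometrically, or how stable its end state is.

Similar questions have a long history in spin glasses. In simulations, zero-temperature dynamics ends in states whose density of local fields vanishes linearly at the flipping threshold [5–7]. This *pseudogap* is attributed to marginal stability: the system stops when each flip triggers one more on average [6, 8]. Power laws have been observed for parallel dynamics in the Sherrington–Kirkpatrick model [9] and in the Hopfield model [10]. Related dynamics with a self-coupling are studied in [11, 12].

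The closest theoretical picture comes from the Hébraud–Lequeux model of soft glasses [13], which postulates that local stresses diffuse at a rate proportional to the activity. Sollich, Olivier and Bresch [14] showed by matched asymptotics that this model freezes with a fixed slope at the threshold, and with activity of order $t^{-2}$. A diffusion picture for local fields also appears in [7].

The rigorous results for the network itself are of a different kind. Komlós and Paturi [15] proved fast recall for $P<N/(4\log N)$, and confinement near a pattern at small $\alpha$. Any fixed number of steps can be described through approximate message passing [16]. We know of no earlier proof that the dynamics selects a marginal state.

In this paper we prove that it does, for Hebbian or stronger auto-interaction and in the limit $N\to\infty$ followed by $t\to\infty$. We also find the exact slope of the pseudogap and exclude exponential relaxation. Sec. 2 defines the model and states the theorem. Sec. 3 proves freezing, and Sec. 4 estimates the number of neurons near the threshold. In Sec. 5 we derive the diffusion picture from the network equations, with error bounds. In Sec. 6 we show that it forces marginality.

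## 2. Dynamics of the network

Let $\xi_i^\mu$, $i\le N$, $\mu\le P$, be independent uniform signs, with $P/N\to\alpha>0$. The couplings and the dynamics are

$$J_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu\ \ (i\ne j),\qquad J_{ii}=d_N,\qquad \sigma_i(t+1)=\operatorname{sgn}\sum_jJ_{ij}\sigma_j(t),\tag{1}$$

where $d_N\to d>0$. Up to normalisation, the model of [3, 4] is $d_N=P/N$, so that $d=\alpha$.

Initially each $\sigma_i(0)$ agrees with $\xi_i^1$, independently, with probability $(1+m_0)/2$. Thus $m_0=1$ is the pattern itself and $m_0=0$ is a random start. The *stability* of neuron $i$ is $\lambda_i(t)=\sigma_i(t)\sum_jJ_{ij}\sigma_j(t)$, and the neuron flips at time $t$ if it is negative. We study

$$n_t=\lim_{N\to\infty}\frac{\#\{i:\sigma_i(t+1)\ne\sigma_i(t)\}}N,\qquad F_t(\lambda)=\lim_{N\to\infty}\frac{\#\{i:\lambda_i(t)\le\lambda\}}N,\qquad u_t=\sum_{s\ge t}n_s.\tag{2}$$

**Theorem.** *Let $\alpha>0$, $d>0$ and $m_0\in[0,1]$. The limits in (2) exist in probability and are deterministic, and $n_t>0$ for every $t$. If $d\ge\alpha$, then $n_t\to0$. Whenever $n_t\to0$, the following hold.*

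*(a) Freezing: $u_0<\infty$, and $F(\lambda)=\lim_tF_t(\lambda)$ exists for every $\lambda$.*

*(b) Pseudogap:*
$$\lim_{\lambda\downarrow0}\frac{F(\lambda)}{\lambda^2}=\frac1{4\alpha}.$$

*(c) Slow relaxation: with $\kappa=1/150$, there are $c,C>0$, depending on $\alpha,d,m_0$, such that for all $t\ge1$*
$$n_t\le C\,u_t^{1+\kappa},\qquad u_t\ge c\,t^{-1/\kappa}.$$

The following calculation, which is not used in the proof, shows why the constant in (b) is the marginal one. Flipping a small random fraction $\varepsilon$ of the neurons, one at a time, moves the other stabilities like Brownian motions of total variance $4\alpha\varepsilon$. If $F(\lambda)\approx a\lambda^2$, the reflection principle shows that a fraction $4\alpha a\varepsilon$ of them reach zero. This equals $\varepsilon$ exactly when $a=1/(4\alpha)$.

Part (c) says that a fraction $n_t$ of unstable neurons sets off a cascade larger than $n_t$ by a diverging factor.

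### The effective neuron

We use the single-neuron process of dynamical mean-field theory [9, 17], in the following form. Let $x_0=\pm1$ have mean $m_0$. Construct recursively a centred Gaussian sequence $\varphi$, independent of $x_0$, together with

$$\begin{gathered}m_t=\mathbb Ex_t,\qquad r_t=\sum_{s<t}G_{ts}y_s,\qquad y_t=\sqrt\alpha\,x_t+r_t,\qquad \mathbb E\varphi_s\varphi_t=\mathbb Ey_sy_t,\\ h_t=m_t+d\,x_t+\sqrt\alpha\,r_t+\varphi_t,\qquad x_{t+1}=\operatorname{sgn}h_t.\end{gathered}\tag{3}$$

The coefficients $G_{ts}$ are defined by requiring $\sum_{s<t}G_{ts}\varphi_s$ to be the orthogonal projection of $x_t$ on the span of $\varphi_0,\dots,\varphi_{t-1}$. Since $x_t$ depends only on these variables and $x_0$, this is also its projection on the span of all the $\varphi_s$. With $K=(1-G)^{-1}$,

$$y_t=\sqrt\alpha\sum_{s\le t}K_{ts}x_s,\qquad h_t=m_t+d\,x_t+\alpha\sum_{s<t}K_{ts}x_s+\varphi_t.\tag{4}$$

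The construction never degenerates. If $x_0,\dots,x_t$ are linearly independent, then so are $\varphi_0,\dots,\varphi_t$. Hence $x_{t+1}$ takes both values with positive probability, given $x_0,\varphi_0,\dots,\varphi_{t-1}$. It is therefore linearly independent of $x_0,\dots,x_t$, and $\mathbb P(x_{t+1}\ne x_t)>0$.

**Proposition.** *The limits in (2) are $n_t=\mathbb P(x_{t+1}\ne x_t)$ and $F_t(\lambda)=\mathbb P(x_th_t\le\lambda)$.*

*Proof.* We use the following state evolution theorem [16, rectangular case]. Let $X$ have $N$ columns and $(\alpha+o(1))N$ rows, with independent uniform entries $\pm N^{-1/2}$. Let $f^0$ be an independent vector of i.i.d. signs. For Lipschitz functions $f_t,g_t$, applied coordinatewise, put

$$\begin{aligned}z^t&=Xf^t-\sum_{s<t}b_{ts}g^s,&g^t&=g_t(z^0,\dots,z^t),\\ w^t&=X^{\mathsf T}g^t-\sum_{s\le t}a_{ts}f^s,&f^{t+1}&=f_{t+1}(f^0,w^0,\dots,w^t).\end{aligned}$$

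Here $b_{ts}=\mathbb E\,\partial f_t/\partial w^s$ and $a_{ts}=\alpha\,\mathbb E\,\partial g_t/\partial z^s$. These expectations are computed for centred Gaussian $z,w$, independent of $f^0$, with covariances $\mathbb Ef_sf_t$ and $\alpha\mathbb Eg_sg_t$. If these covariance matrices are nonsingular, the empirical law of $(f^0,w^0,\dots,w^t)$ converges in Wasserstein-2 distance to the corresponding law.

By a gauge transformation we may take $\xi^1=\mathbf 1$, so that $J=N^{-1}\mathbf 1\mathbf 1^{\mathsf T}+X^{\mathsf T}X+(d_N-P/N)I$. Replace $\operatorname{sgn}$ by $\tanh(\cdot/\varepsilon)$ in (3). By induction on $t$, the smoothed process and its coefficients converge to the original ones as $\varepsilon\to0$, because the covariances are nonsingular and $h_t$ has no atoms.

Apply the theorem with the smoothed coefficients, $f^0=\sigma(0)$ and $g_t=\sum_sK_{ts}z^s$. Take $f_t$ to be the smoothed $x_t$, as a function of $(x_0,\varphi)=(f^0,w)$. Gaussian integration by parts gives $b=G$. Hence $g^t=Xf^t$ and $X^{\mathsf T}Xf^t=w^t+\alpha\sum_sK_{ts}f^s$.

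The empirical law of $(f^t,Jf^t)$ thus converges to that of the smoothed $(x_t,h_t)$, and $|f^{t+1}-\tanh(Jf^t/\varepsilon)|^2/N\to0$. Finally, $\|J\|$ is bounded with high probability and $h_t$ has no atoms. Induction on $t$ then gives $|\sigma(t)-f^t|^2/N\to0$ in probability, as $N\to\infty$ and then $\varepsilon\to0$. ∎

From now on we work only with (3). The notation $\lesssim$, $\asymp$, $O(\cdot)$ and the constants $c,C$ may depend on $\alpha,d,m_0$. We write $z_\pm$ for positive and negative parts, and $\mathcal N$ for a standard Gaussian variable.

## 3. Freezing

The memory term in (4) turns out to be ferromagnetic.

**Lemma 1.** *All $G_{ts}$, $K_{ts}$, $m_t$ and $\mathbb E\varphi_s\varphi_t$ are nonnegative. Moreover $\mathbb E\varphi_t^2\ge\alpha$, and $h_t$ has density at most $(2\pi\alpha)^{-1/2}$.*

*Proof.* Suppose that the sign claims, and $\mathbb Ex_sx_{s'}\ge0$, hold up to time $t$. By (4), with $K$ held fixed, $x_{t+1}$ is a nondecreasing function of $x_0$, the $\varphi_s$ and the $m_s$.

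Gaussian integration by parts identifies $G_{t+1,s}$ with the derivative of $\mathbb Ex_{t+1}$ under a shift of $\varphi_s$. So it is nonnegative, and so is the next row of $K=\sum_jG^j$. Replacing $x_0$ by a symmetric sign and the $m_s$ by zero lowers $x_{t+1}$ and makes it symmetric. So $m_{t+1}\ge0$.

By Pitt's theorem [18], increasing functions of nonnegatively correlated Gaussian variables are nonnegatively correlated. This remains true after adjoining the independent variable $x_0$. Thus $\mathbb Ex_sx_{t+1}\ge m_sm_{t+1}\ge0$. Now (4) gives the claims on $\varphi$ and closes the induction.

For the density, condition on $x_0$ and on the part of $\varphi$ orthogonal to $\varphi_t$. Every $\varphi_s$ is then a nondecreasing function of $\varphi_t$, and hence so is $h_t-\varphi_t$. An interval of values of $h_t$ therefore corresponds to an interval of values of $\varphi_t$ that is no longer. ∎

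The norm $\|r_t-r_s\|_2$ equals that of the projection of $x_t-x_s$ on the Gaussian space. For an event $A$ of probability $p$ we have $\mathbb E[|\mathcal N|;A]\lesssim p\sqrt{\log(e/p)}$. Hence

$$|m_t-m_s|+\|r_t-r_s\|_2\lesssim p\sqrt{\log(e/p)},\qquad p=\mathbb P(x_t\ne x_s).\tag{5}$$

Also $\|r_t\|_2\le1$.

**Lemma 2.** *If $d\ge\alpha$, then $n_t\to0$. For any $d>0$, if $n_t\to0$, then $u_0<\infty$.*

*Proof.* Since $\mathbb Ex_s\varphi_t=\mathbb Er_sy_t$, the quantity

$$Q_{st}=\mathbb Ex_sh_t=m_sm_t+\mathbb Ey_sy_t+(d-\alpha)\mathbb Ex_sx_t$$

is symmetric and bounded. Symmetry gives

$$Q_{t+1,t+1}-Q_{tt}=4\mathbb E[|h_t|;x_{t+1}\ne x_t]+(m_{t+1}-m_t)^2+\|y_{t+1}-y_t\|_2^2+4(d-\alpha)n_t.\tag{6}$$

By the density bound, the first term is at least $cn_t^2$. So $\sum n_t^2<\infty$ when $d\ge\alpha$. If $n_t\to0$, then (5) gives $\|y_{t+1}-y_t\|_2^2=(4\alpha+o(1))n_t$. The right side of (6) is then eventually at least $2dn_t$. ∎

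We assume from now on that $n_t\to0$. It suffices to prove the estimates below for large times. Let $\#_s$ be the number of flips at times $t\ge s$, so that $\mathbb E\#_s=u_s$. Put

$$\ell_t=\log(e+1/u_t),\qquad Y_t=\frac{x_th_t}{2\sqrt\alpha},\qquad \tilde h_t=\frac{h_t-dx_t}{2\sqrt\alpha},\qquad O_s=\sup_{t,t'\ge s}|\tilde h_t-\tilde h_{t'}|.$$

A flip occurs at time $t$ when $Y_t<0$. Between flips, $Y_t$ moves with $x_t\tilde h_t$. Since $x_th_{t-1}\ge0$ and $x_t(x_t-x_{t-1})\ge0$, we always have

$$(Y_t)_-\le|\tilde h_t-\tilde h_{t-1}|.\tag{7}$$

**Lemma 3.** *The variables $x_t,y_t,\varphi_t,h_t$ converge almost surely and in $L^2$. With $u=u_s$ and $\ell=\ell_s$:*

*(a) $\|\sup_{t\ge s}|r_t-r_s|\|_2\lesssim u\sqrt\ell$, and $\mathbb P(O_s>z)\lesssim u^2\ell/z^2$ for $z\ge u^{0.47}$.*

*(b) $\mathbb E(\#_s-1)_+\lesssim u^2\ell$. Outside an event of probability $O(u^2\ell)$, any flip at a time $t\ge s$ is followed by $Y_{t'}\ge d/(2\sqrt\alpha)$ for all $t'>t$.*

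*(c) The variables $y_t$ and $h_t-\varphi_t$ are bounded by a constant, uniformly in $t$.*

*Proof.* Let $V_p(Z)$ be the $p$-variation of a sequence $(Z_t)_{t\ge s}$. Suppose $\|Z_t-Z_{t'}\|_p\le\mu(|u_t-u_{t'}|)$, with $\mu$ increasing and concave. Then

$$\|V_p(Z)\|_p\lesssim\sum_{k\ge0}2^{k/p}\mu(2^{-k}u).$$

To see this, stop at a finite time and interpolate $Z$ linearly as a function of $u_t$, which at most triples the modulus $\mu$. Split each interval of a partition into dyadic intervals, at most two of each generation, and apply Minkowski's inequality.

By (5), this gives $\|V_2(r)\|_2\lesssim u\sqrt\ell$. Since $\|\varphi_t-\varphi_{t'}\|_2\lesssim|u_t-u_{t'}|^{1/2}$, it also gives $\|V_p(\varphi)\|_p\le C_p\sqrt u$ for $p>2$. The total variation of $m$ is at most $2u$. Convergence follows, and (a) follows from Markov's inequality with $p=36$.

A flip from $-1$ to $+1$ requires $h_t-dx_t>d$, and the opposite flip requires $h_t-dx_t<-d$. So $h_t-dx_t$ moves by $2d$ between consecutive flips, and $(\#_s-1)_+\lesssim V_2(r)^2+V_4(\varphi)^4$. The second claim in (b) holds on the event $O_s\le d/(2\sqrt\alpha)$.

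For (c), a centred Gaussian measure on the space of convergent sequences charges every ball about the origin [19]. So the event $\{x_0=1,\ \sup_t|\varphi_t|<d\}$ has positive probability. On this event all $x_t=1$, by Lemma 1. There $y_t$ equals $\sqrt\alpha\sum_sK_{ts}$, which is an upper bound for $|y_t|$. Hence $\|y_t\|_\infty\lesssim\|y_t\|_2\le1+\sqrt\alpha$. ∎

The density bound passes to $h_\infty$, so part (a) of the theorem follows, with $F(\lambda)=\mathbb P(2\sqrt\alpha\,Y_\infty\le\lambda)$. We set $u_\infty=0$.

We shall use the inequalities of Dudley and Borell [19] in the following form.

**(G)** Suppose that a centred Gaussian family has standard deviations at most $a$. Suppose also that, for each $\varepsilon>0$, it is covered by $O(1+u/\varepsilon^2)$ balls of radius $\varepsilon$ in $L^2$. Then the supremum of its absolute values has mean $O(a\sqrt{\log(e+u/a^2)})$, and a Gaussian tail of width $a$ above its mean.

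## 4. Neurons near the threshold

The memory $r_t$ is controlled only in mean square. Its changes could therefore be concentrated on the few neurons that are about to flip. To exclude this, we first show that a single typical history supplies a fixed proportion of all late flips.

**Lemma 4.** *There is a sequence $\omega$, eventually equal to $+1$, such that $\mathbb P(x=\omega)>0$ and, for large $s$, the event*
$$D_s=\{x_t=\omega_t\text{ for }t\le s+1,\ x_\infty=-1\}$$
*has probability at least $cu_s$. In particular, $u_{s+1}\gtrsim u_s$.*

*Proof.* **A Brownian motion in reversed time.** Let $\Omega$ be the space of eventually constant sequences with the law of $x$, multiplied by $[0,1]$ with Lebesgue measure. We regard $x_t,y_t,r_t$ also as functions on $\Omega$. We may realise $\varphi_t=Sy_t$, where $S$ is an isometry from $L^2(\Omega)$ into a centred Gaussian space independent of $x_0$.

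Put $w_t=\mathbb P(\#_t\ge1)=u_t-O(u_t^2\ell_t)$. Choose a uniform variable $U$ on $\Omega$ such that $\{U<w_t\}=\{\#_t\ge1\}$ for every $t$. Then

$$W(v)=S(-x_\infty1_{U<v}),\qquad 0\le v\le1,$$

is a Brownian motion. Each $Sf$ is the sum of $\int\hat f\,dW$ and a variable independent of $W$, where $\hat f(v)=-\mathbb E[fx_\infty\mid U=v]$. Note that $\|\hat f\|_p\le\|f\|_p$.

Write $y_t=(1+\tau_t)y_\infty+f_t$ with $f_t\perp y_\infty$, and put $\psi_t=Sf_t$. The sequence $\psi$ is independent of $\varphi_\infty$. Since $y_\infty$ is bounded and $\|y_\infty\|_2^2\ge\alpha$, (5) gives $|\tau_t|+\|f_t\|_1\lesssim u_t\sqrt{\ell_t}$. By Lemma 3,

$$f_t=-2\sqrt\alpha\,x_\infty1_{U<w_t}+\epsilon_t,\qquad\|\epsilon_t\|_2\lesssim u_t\sqrt{\ell_t},\qquad\|\epsilon_t\|_\infty\lesssim1.\tag{8}$$

Thus $\psi_t=2\sqrt\alpha\,W(w_t)+S\epsilon_t$ and $\|\epsilon_t\|_3\lesssim u_t^{3/5}$. Also $\|\epsilon_t-\epsilon_{t'}\|_2\lesssim|u_t-u_{t'}|^{1/2}$. Applying (G) on dyadic ranges of $u_t$ shows that $\sup_t|S\epsilon_t|/u_t^{3/5}$ is almost surely finite.

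No $f_t$ with $t<\infty$ vanishes. Otherwise $\varphi_\infty$ would be a nonzero multiple of $\varphi_t$, and $y_\infty$ would be a function of $x_0,\dots,x_t$. Given $x_0=\dots=x_t=1$, the variable $\varphi_\infty$ would then be unbounded below, so $x_\infty=-1$ would have positive probability. Since $K\ge0$, the value of $y_\infty$ on such a trajectory is at least $2\sqrt\alpha$ below its value on the all-plus trajectory. The latter also has positive probability, which is a contradiction.

**Choice of $\omega$.** Take $g=S(-x_\infty U^{-2/5}+f')$ and $\Gamma_t=\mathbb E\psi_tg$. For $f'=0$, (8) gives $\Gamma_t\gtrsim u_t^{3/5}$ for all $t$ from some $t_0$ on. Now choose for $f'$ a small generic linear combination of the $f_t$ with $t<t_0$. It is bounded, so it changes $\Gamma_t$ by $O(\|f'\|_\infty u_t\sqrt{\ell_t})$. We obtain

$$\Gamma_t\ne0\quad(t<t_0),\qquad\Gamma_t\ge cu_t^{3/5}\quad(t\ge t_0).\tag{9}$$

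Set $\omega_0=1$ and $\omega_{t+1}=\operatorname{sgn}\Gamma_t$.

Let $g^\perp$ be the part of $g$ orthogonal to $\varphi_\infty$. For small $\varepsilon>0$, the numbers

$$\mathbb E\varphi_t(g^\perp+\varepsilon\varphi_\infty)=\Gamma_t+\varepsilon\,\mathbb E\varphi_t\varphi_\infty$$

have signs $\omega_{t+1}$ and are bounded away from zero. A large Cameron–Martin shift in this direction, together with Lemma 3(c), gives $\mathbb P(x=\omega)>0$.

Let $b_t$ be the value of $h_t-\varphi_t$ on the trajectory $\omega$. Because $\omega$ has positive probability, (5) gives $|b_t-b_\infty|\lesssim u_t^{3/5}$.

**A persistence estimate.** Put $a=\sqrt{w_s}$. Let $E$ be the event that $W(v)\ge a$ for all $v\in[a^2,1]$ and

$$\sup|W|\le L,\qquad|g|\le L,\qquad|S\epsilon_t|\le Lu_t^{3/5}\ \text{ for all }t.$$

We claim that $\mathbb P(E)\gtrsim a$ for a large $L$ independent of $s$.

Let $R=a+W$, and let $\mathbb Q$ have density $a^{-1}R(1)1_{\min R>0}$. Under $\mathbb Q$, the process $R$ is a three-dimensional Bessel process started at $a$, and $W(v)-\int_0^vdv'/R(v')$ is a Brownian motion [20]. So the variables $Sf-\int_0^1\hat f/R\,dv$ have the joint law that the $Sf$ had originally.

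For $q<3$ we have $\mathbb E_{\mathbb Q}R(v)^{-q}\lesssim v^{-q/2}$, uniformly in $a$. For $f=\epsilon_t$, Hölder's inequality bounds the drift by $Cu_t^{3/5}\|1/R\|_{L^{3/2}[0,1]}$. For $g$, the drift is at most $C\int_0^1v^{-2/5}R^{-1}dv$. Both random factors have bounded $\mathbb Q$-mean. Hence the conditions involving $L$ hold with $\mathbb Q$-probability tending to one as $L\to\infty$, uniformly in $s$.

By scaling and transience, the event that $R(v)\ge2a$ for all $v\ge a^2$ has a positive $\mathbb Q$-probability independent of $a$. Thus $\mathbb Q(E)\ge c$. On $E$ the density of $\mathbb Q$ is at most $(1+L)/a$, which proves the claim.

**Conclusion.** Shift the Gaussian space by $\Lambda g$, with $\Lambda$ a large constant. This adds $\Lambda\Gamma_t$ to $\psi_t$. Since $|g|\le L$ on $E$, it costs only a constant factor in probability. So, with probability at least $c_\Lambda a$,

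$$\psi_t\ge2\sqrt\alpha\,a+(c\Lambda-L)u_t^{3/5}\quad(t_0\le t\le s),\qquad\omega_{t+1}\psi_t\ge\Lambda|\Gamma_t|-CL\quad(t<t_0).$$

Independently of this, the event $\{x_0=1,\ -\sqrt\alpha\,a<b_\infty+\varphi_\infty<0\}$ has probability at least $ca$. On it,

$$b_t+\varphi_t=\psi_t+(b_\infty+\varphi_\infty)+O(u_t^{3/5}).$$

For $\Lambda$ large and independent of $s$, the two events together force $x$ to follow $\omega$ up to time $s+1$. It cannot follow $\omega$ for ever, because $b_\infty+\varphi_\infty<0$. This has probability at least $ca^2\asymp u_s$. Removing the trajectories with $\#_s\ge2$, whose probability is $O(u_s^2\ell_s)$, leaves a subset of $D_s$. ∎

Lemma 4 provides a Gaussian direction that leaves the past unchanged and raises the whole future. For large $j$, put

$$f=\frac{1_{x=\omega}}{\mathbb P(x=\omega)}-\frac{1_{D_j}}{\mathbb P(D_j)},\qquad\zeta_j=\frac{Sf}{\|f\|_2}.$$

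Then $\|f\|_2^2\lesssim1/u_j$. Moreover $\mathbb Ex_tf$ vanishes for $t\le j$, and equals $2\mathbb P(x_t=-1\mid D_j)$ for $t>j$. This is at least $1$ once $u_t\le\mathbb P(D_j)/2$. Using (4) and $K\ge0$, we conclude that

$$\mathbb E\varphi_t\zeta_j=0\ \ (t\le j),\qquad\mathbb E\varphi_t\zeta_j\ge0\ \ (\text{all }t),\qquad\mathbb E\varphi_t\zeta_j\gtrsim\sqrt{u_j}\ \ (u_t\le cu_j).\tag{10}$$

**Lemma 5.** *For $t\le\infty$ and $z>0$ with $u_t\le z\le1/2$,*
$$\mathbb P(|Y_t|\le z)\lesssim z(z+\sqrt{u_t})\log^2(1/z).\tag{11}$$
*For $t<\infty$ and every event $D$ determined by $x_0,\dots,x_t$,*
$$\mathbb P(D,\ |Y_t|\le2u_t^{0.46})\lesssim\ell_tu_t^{0.16}\,\mathbb P(D)+\ell_tu_t^{1.2}.\tag{12}$$

*Proof.* We may assume that $z$ is small. Take $j$ with $u_t\le cu_j$, and let $A$ be the event that there is no flip at times in $[j,t)$. By Lemma 3(b), the event $A^c\cap\{|Y_t|\le z\}$ has probability $O(u_j^2\ell_j)$.

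Condition on $x_0$ and on the Gaussian variables orthogonal to $\zeta_j$. This fixes $x_0,\dots,x_j$, and $\zeta=x_j\zeta_j$ remains standard Gaussian. Along the constant continuation of this history, each later stability is an affine nondecreasing function of $\zeta$, by (10). So $A$ is an upper half-line in $\zeta$, possibly empty or the whole line. On $A$, the variable $Y_t$ coincides with an affine function of slope at least $c\sqrt{u_j}$. Hence $|Y_t|\le z$ confines $\zeta$ to an interval of length $O(z/\sqrt{u_j})$.

Fix $L\ge1$ and discard the event $|\zeta|>L$, whose probability is at most $2e^{-L^2/2}$. At every remaining point of $A$, the Gaussian density is at most $1+L$ times the conditional probability of $A$. Also, $D$ either contains $A$ or is disjoint from it. Therefore

$$\mathbb P(D,|Y_t|\le z)\lesssim Lzu_j^{-1/2}\,\mathbb P(D)+u_j^2\ell_j+e^{-L^2/2}.$$

Lemma 4 allows us to choose $u_j\asymp u_t^{0.6}$. With $L=\ell_t$ this gives (12).

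For (11), take $L=\log(1/z)$ and $u_j\asymp u_t+L^2z^2$. Let $\zeta^*$ be the zero of the affine function. The interval now lies within $O(1/L)$ of $\zeta^*$. On its part in $[-L,L]$, the Gaussian density is therefore $O(L\,\mathbb P(\mathcal N<\zeta^*))$. But $\zeta<\zeta^*$ forces $\#_j\ge1$. Averaging over the conditioning gives

$$\mathbb P(|Y_t|\le z)\lesssim Lzu_j^{-1/2}\cdot u_j+u_j^2\ell_j+e^{-L^2/2},$$

which is (11). ∎

## 5. Stabilities as a random walk

We can now show that stabilities near the threshold perform a Gaussian random walk, whose clock is the number of flips. Define

$$M_t=\frac{\mathbb E[\varphi_\infty\mid\varphi_0,\dots,\varphi_t]}{2\sqrt\alpha},\qquad v_t=\operatorname{Var}(M_\infty-M_t).$$

The process $M$ has independent Gaussian increments in the filtration generated by $x_0$ and $\varphi$. Given $s$, let $\theta$ be the first flip time that is at least $s$, and put $Z_t=Y_s+x_s(M_t-M_s)$.

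**Lemma 6.** *With $u=u_s$, we have $v_s=u+O(u^{1.07})$. Outside an event of probability $O(u^{1.07})$, one of the following holds:*

- *(near) $|Y_t-Z_t|\le u^{0.535}$ for all $s\le t\le\theta$;*
- *(far) $Y_t\ge u^{0.46}$ and $Z_t\ge u^{0.46}$ for all $t\ge s$.*

*Proof.* Write $\ell=\ell_s$. The event $B=\{O_{s-1}>u^{0.46}\}$ has probability $O(u^{1.08}\ell)$. Outside $B$, (7) shows that $|Y_s|>2u^{0.46}$ implies $Y_s>0$, and then $Y_t\ge u^{0.46}$ for all $t\ge s$.

We first check that late flips cannot be predicted from the history. Let $\pi=\mathbb P(\#_s\ge1\mid x_0,\dots,x_s)$ and $D=\{\pi>u^{0.08}\}$. Then $\mathbb E\pi\le u$ and $\mathbb P(D)\le u^{0.92}$. By (12),

$$\mathbb E\pi^2\le u^{1.08}+\mathbb P(D,|Y_s|\le2u^{0.46})+\mathbb P(B)\lesssim u^{1.08}\ell.$$

Put $e_s=M_s-\varphi_s/(2\sqrt\alpha)$. The norm $2\sqrt\alpha\|e_s\|_2$ equals that of the projection of $y_\infty-y_s$ on the span of $y_0,\dots,y_s$. These are functions of $x_0,\dots,x_s$, so

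$$\|e_s\|_2\lesssim\|\pi\|_2+\|r_\infty-r_s\|_2\lesssim u^{0.54}\sqrt\ell.$$

By (5) and Lemma 3(b), $\|y_\infty-y_s\|_2^2=4\alpha u+O(u^{3/2}\sqrt\ell)$. Subtracting the squared norm of the projection gives the estimate on $v_s$.

Next, $\|e_t-e_{t'}\|_2^2\lesssim|u_t-u_{t'}|+|v_t-v_{t'}|$, so (G) applies. Except with probability smaller than any power of $u$,

$$\sup_{t\ge s}|e_t|\le u^{0.537},\qquad\sup_{t\ge s}|M_t-M_s|\le u^{0.46}.$$

Finally, let $R^*$ be the value of $\sup_{t\ge s}|r_t-r_s|$ along the constant continuation of $x_0,\dots,x_s$. It is a function of this history, and equals the actual supremum when $\#_s=0$. By Lemma 3(a), $\mathbb P(R^*>u^{0.54})\lesssim u+u^{0.92}\ell$. Then (12) gives

$$\mathbb P(R^*>u^{0.54},\ |Y_s|\le2u^{0.46})\lesssim u^{1.08}\ell^2.$$

Exclude all these exceptional events. If $|Y_s|>2u^{0.46}$, we are in the far case. Otherwise, for $s\le t\le\theta$, the history is the constant continuation, and

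$$|Y_t-Z_t|\lesssim|m_t-m_s|+R^*+|e_t|+|e_s|\lesssim u^{0.537}.$$

This is the near case. ∎

Fix $\gamma=0.03$. For a function $H(v,z)$, define

$$I_t(H)=\mathbb EH(v_t,Y_t),\qquad B_t(H)=\mathbb E[H(v_t,Y_t);Y_t<0].$$

Let $X_t=Y_{t-1}+x_{t-1}(M_t-M_{t-1})$, and let $\mu_t$ be the law of $X_t$ restricted to the event $Y_{t-1}\ge0$. It is a mixture of Gaussians with nonnegative means and common variance

$$\delta_t^2=v_{t-1}-v_t=n_{t-1}+O(u_t^{1.07}).$$

**Lemma 7.** *(a) Let $s<t\le\infty$ and $u=u_s$. Suppose that, for $v_t\le v\le v_s$, the function $H$ solves $\partial_vH=\frac12\partial_z^2H$ and satisfies $|H|+\sqrt u\,|\partial_zH|\le\Lambda e^{-z_+/\sqrt u}$. Then*
$$I_s(H)=I_t(H)+\sum_{s\le j<t}B_j(H)+O(\Lambda u^{1+\gamma}).\tag{13}$$

*(b) Let $u=u_t$. Suppose that $f$ is Lipschitz on each side of the origin, with $|f|+\sqrt u\,|f'|\le\Lambda e^{-z_+/\sqrt u}$. Then*
$$\mathbb Ef(Y_t)=\int f\,d\mu_t+O(\Lambda u^{1+\gamma}).\tag{14}$$

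*Proof.* The process $H(v_j,Z_j)$ is a bounded martingale, so $I_s(H)=\mathbb EH(v_{t\wedge\theta},Z_{t\wedge\theta})$. We replace $Z$ by $Y$ using Lemma 6. The exceptional event and the far case contribute $O(\Lambda u^{1.07})$. By (11), with $\ell=\ell_s$, the near case contributes at most a constant times

$$\Lambda u^{0.035}\,\mathbb Ee^{-(Y_{t\wedge\theta})_+/\sqrt u}\lesssim\Lambda u^{0.035}\Big(\mathbb P(\theta<\infty)+\mathbb P(|Y_t|\le2\ell\sqrt u)+u^2\Big)\lesssim\Lambda u^{1.035}\ell^4.$$

The resulting expectation is

$$\mathbb E[H(v_t,Y_t);\theta\ge t]+\sum_{s\le j<t}\mathbb E[H(v_j,Y_j);\theta=j].$$

By Lemma 3(b), it differs from $I_t(H)+\sum_jB_j(H)$ by $O(\Lambda u^2\ell)$. This proves (a).

For (b), make the same replacement with $s=t-1$. The event $Y_{t-1}<0$ is negligible by Lemma 3(b). The jump of $f$ matters in the near case only if $|Y_t|\le u_{t-1}^{0.535}$. By (11), this has probability $O(u^{1.035}\ell_t^2)$. ∎

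Because time is discrete, a stability overshoots zero before the neuron flips. This overshoot is what drives the system to marginality. Introduce the heat kernel and its derivative,

$$k_v(z)=\frac{e^{-z^2/2v}}{\sqrt{2\pi v}},\qquad\chi(v,z)=\frac zv\,k_v(z),$$

and the dimensionless quantities

$$\nu_t=\frac{n_t}{u_t},\qquad o_t=\frac1{u_t}\mathbb E\min\Big(\frac{(Y_t)_-}{\sqrt{u_t}},1\Big),\qquad q_t=\frac1{u_t}\mathbb E\min\Big(\frac{(Y_t)_-^2}{u_t},1\Big),\qquad p_t=-B_t(\chi).$$

Note that $0\le p_t\lesssim o_t$. Put $\bar\nu_t=\nu_{t-1}+\nu_t$ and $\beta=\gamma/3=0.01$.

**Lemma 8.** *We have*
$$q_t\lesssim\bar\nu_t^2+\bar\nu_tu_t^\beta,\qquad\nu_t^{3/2}\lesssim p_t+p_{t+1}+\nu_tu_t^\beta.\tag{15}$$

*Proof.* Write $u=u_t$. By (14), $\mu_t((-\infty,0))=n_t+O(u^{1+\gamma})$. The Gaussian tail is log-concave. So under $\mu_t$, conditionally on being negative, $|z|$ is stochastically dominated by $\delta_t|\mathcal N|$.

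Consider the first inequality. The preceding remarks and (14) give $q_t\lesssim\bar\nu_t^2+u^\gamma$. This suffices if $\bar\nu_t\ge u^{2\beta}$. Otherwise we use (7), (5) and

$$\mathbb E[(\varphi_t-\varphi_{t-1})^2;Y_t<0]\lesssim n_{t-1}n_t\log(e/n_t).$$

They give $q_t\lesssim\bar\nu_t^2\log(C/(\bar\nu_tu))\lesssim\bar\nu_tu^\beta$.

The second inequality is trivial if $\nu_t\le u^{2\beta}$. It therefore suffices to prove it with $u^\gamma$ as the last term. Define

$$f(z)=u\,1_{z\ge0}\,\mathbb E\big[\chi(v_{t+1},z+\delta_{t+1}\mathcal N)_-\big].$$

Since $\delta_{t+1}\lesssim\sqrt u$, this function satisfies the hypothesis of (14) with $\Lambda=O(1)$. Also $f(z)\gtrsim\delta_{t+1}/\sqrt u$ for $0\le z\le\delta_{t+1}$. Applying (14) at times $t+1$ and $t$ gives

$$up_{t+1}=\int f\,d\mu_t+O(u^{1+\gamma}).$$

The Gaussians in $\mu_t$ have nonnegative means, so $\int f\,d\mu_t\ge\int_{z<0}f(|z|)\,d\mu_t$. Estimating $up_t$ by (14) as well, we find

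$$u(p_t+p_{t+1})+u^{1+\gamma}\gtrsim\int_{[-\sqrt u,0)}\Big(\frac{|z|}{\sqrt u}+f(|z|)\Big)d\mu_t\gtrsim\frac{\delta_{t+1}}{\sqrt u}\,\mu_t([-\sqrt u,0)).$$

The last measure is at least $cn_t-O(u^{1+\gamma})$, by the stochastic domination. Moreover $\delta_{t+1}/\sqrt u\ge\sqrt{\nu_t}-O(u^{0.035})$. The claim follows. ∎

## 6. Marginal stability

We complete the proof by applying (13) to three solutions of the heat equation.

Fix a large time $s_0$. Let $s_{k+1}$ be the first time at which $u_t\le u_{s_k}/2$, and put $T_k=[s_k,s_{k+1})$ and $U_k=u_{s_k}$. By Lemma 4, $cU_k\le U_{k+1}\le U_k/2$. In each block $u_t\asymp v_t\asymp U_k$ and $\sum_{t\in T_k}\nu_t\lesssim1$. Constants do not depend on $s_0$, except where we write $O_{s_0}$.

For small $\rho>0$, define

$$H_\rho(v,z)=k_v(z)-k_{v+\rho}(z),\qquad\tilde H_\rho(v,z)=k_v(z)-2k_v(z+\sqrt\rho)+k_v(z+2\sqrt\rho).$$

Both functions satisfy

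$$|\partial_z^jH|\lesssim v^{-j/2}\Lambda_\rho(v)\quad(j=0,1,2),\qquad\Lambda_\rho(v)=v^{-1/2}\min(1,\rho/v).\tag{16}$$

For $\tilde H_\rho$, apply (13) on every block, with $\Lambda\asymp\Lambda_\rho(U_k)$. For $H_\rho$, do the same while $U_k\ge\rho$. From the first block with $U_k<\rho$ onwards, treat $k_v$ block by block, and treat $k_{v+\rho}$ by a single application with $t=\infty$.

The errors add up to $O(\rho^{1/2+\gamma})$, and the initial terms are $O_{s_0}(\rho)$. By (11), $\mathbb Ek_{v_t}(Y_t+a)\lesssim\sqrt{u_t}\,\ell_t^4\to0$ for every $a\ge0$. We obtain

$$\mathbb Ek_\rho(Y_\infty)=\sum_{t\ge s_0}B_t(H_\rho)+O_{s_0}(\rho^{1/2+\gamma}),\qquad\sum_{t\ge s_0}B_t(\tilde H_\rho)=O_{s_0}(\rho^{1/2+\gamma}).\tag{17}$$

### The cascade is not geometric

We have $|B_t(H_\rho)|\lesssim n_t\Lambda_\rho(u_t)$. As $\Lambda_\rho$ is decreasing, these bounds sum to $O(\sqrt\rho)$. Hence $\mathbb Ek_\rho(Y_\infty)=O_{s_0}(\sqrt\rho)$.

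Apply (13) to $k_{v+\rho}$, with $\rho=u_s$ and $t=\infty$. This gives $\mathbb Ek_{v_s+u_s}(Y_s)=O_{s_0}(\sqrt{u_s})$. Since $|\chi(v_s,z)|\lesssim u_s^{-1/2}k_{v_s+u_s}(z)$, the sequence $I_s(\chi)$ is bounded.

Now apply (13) to $\chi$ on each block, with $\Lambda\asymp1/U_k$:

$$\sum_{s_0\le t<s_k}p_t=I_{s_k}(\chi)-I_{s_0}(\chi)+O\Big(\sum_jU_j^\gamma\Big).$$

Thus $\sum_tp_t<\infty$, and (15) yields

$$\nu_t\to0.\tag{18}$$

### The pseudogap

Let $H$ be $H_\rho$ or $\tilde H_\rho$. We expand $B_t(H)$ about $z=0$, using Taylor's formula for $|z|\le\sqrt{u_t}$ and the bounds (16) beyond. We also compare $n_tH(v_t,0)$ with an integral, using $\partial_vH=\frac12\partial_z^2H$. This gives

$$B_t(H)=\int_{u_{t+1}}^{u_t}H(v,0)\,dv-u_t^{3/2}o_t\,\partial_zH(v_t,0)+O\Big(u_t\Lambda_\rho(u_t)\big(q_t+\nu_t^2+\nu_tu_t^{0.07}\big)\Big).\tag{19}$$

By (15), the remainders sum to $O(\sqrt\rho\,\mathcal E_\rho)$, where

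$$\mathcal E_\rho=\sum_j\mathsf w(U_j/\rho)\Big(U_j^\beta+\sum_{t\in T_j}\bar\nu_t^2\Big),\qquad\mathsf w(a)=\min(a^{1/2},a^{-1/2}).\tag{20}$$

The weights have bounded sum. By (18), the bracket tends to zero as $j\to\infty$. So $\mathcal E_\rho\to0$ as $\rho\to0$.

The function $H_\rho$ is even in $z$, so its overshoot term in (19) vanishes. Moreover,

$$\int_0^{U_0}H_\rho(v,0)\,dv=\frac{2\sqrt\rho}{\sqrt{2\pi}}+O_{s_0}(\rho).$$

The first identity in (17) therefore becomes

$$\mathbb E\,e^{-Y_\infty^2/2\rho}=(2+o(1))\,\rho\qquad(\rho\to0).$$

By Karamata's Tauberian theorem [21], $\mathbb P(Y_\infty^2\le a)\sim a$ as $a\downarrow0$. Since $Y_\infty\ge0$ and $F(\lambda)=\mathbb P(2\sqrt\alpha\,Y_\infty\le\lambda)$, part (b) of the theorem follows.

### The power law

For $\tilde H_\rho$ the roles are reversed: the integral vanishes and the overshoot has a definite sign. Indeed, $\int_0^\infty(k_v(0)-k_v(a))\,dv=|a|$ gives

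$$\int_0^\infty\tilde H_\rho(v,0)\,dv=0,\qquad\text{while}\qquad\partial_z\tilde H_\rho(v,0)=\frac{2\sqrt\rho}v\big(k_v(\sqrt\rho)-k_v(2\sqrt\rho)\big)>0.$$

The last expression is of order $1/\rho$ when $v\asymp\rho$. Insert (19) in the second identity of (17), with $\rho=U_k$. All overshoot terms have the same sign, so we may keep only those with $s_k\le t\le s_{k+1}$. We obtain

$$\sum_{s_k\le t\le s_{k+1}}o_t\lesssim\mathcal E_{U_k}+O_{s_0}(U_k^\gamma).$$

Put $A_k=\sum_{t\in T_k}\nu_t^{3/2}$ and $\varepsilon=\sup_{t\ge s_0}\sqrt{\nu_t}$. Using (15), (20), $p_t\lesssim o_t$ and $\nu_t^2\le\varepsilon\nu_t^{3/2}$, we arrive at

$$A_k\le C\varepsilon\sum_j\mathsf w(U_j/U_k)\,A_j+O_{s_0}(U_k^\beta),\tag{21}$$

with $C$ independent of $s_0$.

The $U_j$ decrease geometrically and $\beta<1/2$. So the matrix $\mathsf w(U_j/U_k)$ is a bounded operator both for the norm $\sup_k|A_k|$ and for the norm $\sup_k|A_k|/U_k^\beta$. By (18), we can choose $s_0$ so large that the operator in (21) has norm at most $1/2$ for both.

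The sequence $A_k$ is bounded, so iterating (21) gives $A_k\lesssim U_k^\beta$. In particular,

$$n_t/u_t\lesssim u_t^{2\beta/3}=u_t^\kappa.$$

It follows that $u_{t+1}^{-\kappa}-u_t^{-\kappa}\lesssim\nu_tu_t^{-\kappa}\lesssim1$, and hence $u_t\gtrsim t^{-1/\kappa}$. This proves part (c) and completes the proof of the theorem. ∎

## Conclusion

We have followed to its end the cascade of errors whose first step was computed in [4]. With Hebbian or stronger auto-interaction, the mean-field dynamics freezes at every load, and it freezes at the margin of stability. The slope of the pseudogap depends neither on the strength of the auto-interaction nor on the initial overlap. No positive auto-interaction makes the flip rate decay exponentially.

The theorem takes $N\to\infty$ before $t\to\infty$, so it does not describe the exact fixed point of a finite network. Its estimates are not uniform in $\alpha$ and $d$, and the case $d=0$ is not covered. The exponent $\kappa$ has not been optimised. The analogy with [14] suggests that generically $n_t\asymp t^{-2}$, which would correspond to $\kappa=1$. We have proved neither this value nor a power-law upper bound on $u_t$.
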